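\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsfonts,amssymb,amsthm,mathtools}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Vlo}{\underline{V}}
\newcommand{\Vup}{\overline{V}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmin}{arg\,min}
\numberwithin{equation}{section}

\begin{document}

\title{Uniform convergence of reinforced regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

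\begin{abstract}
Reinforced regression is a least squares Monte Carlo method in which the value function just computed joins the regression basis. Its known error bound grows exponentially with the number $J$ of exercise dates. For reversible Markov processes in any dimension, we bound its approximation error independently of $J$. The bound covers the value functions, the exercise rule and the dual upper bound, and it needs no regularity of the exercise boundary. We obtain versions for bounded changes of drift, for a regularized Monte Carlo scheme whose sample size per date does not depend on $J$, and for multiple stopping and gas storage. Reinforcement is essential: the bound fails for standard regression, and for both hierarchical variants of the method at every depth $o(J)$.
\end{abstract}

\maketitle

\section{Introduction}

Stopping and storage problems driven by a high-dimensional Markov process are commonly solved by regression. One runs the dynamic programming recursion and replaces each conditional expectation by its projection on finitely many basis functions, see \cite{TVR,LS}. Every date contributes a projection error, and the general guarantees deteriorate as the number $J$ of dates grows, see \cite{TVR,Egl,Zan,DF}.

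The \emph{reinforced regression} method of \cite{BSSZ} adds one function to the basis at date $j$, namely the approximate value function of date $j+1$. Evaluating this function involves all later dates, so the cost is quadratic in $J$. In \cite{BBH} the method was extended to control problems, and two hierarchical algorithms were proposed that cut the recursion at a depth $I$. The experiments there suggest that reinforcement is most useful on fine time grids, and that a small depth suffices. The accompanying analysis shows that the error of a single step becomes small. The total error bound, however, contains the same factor exponential in $J$ as for standard regression, which \cite{BBH} expect to be pessimistic. Two questions remained open: what does reinforcement provably gain, and how much depth is needed to keep the gain?

In this work we show that reinforcement removes the dependence on $J$. Consider a reversible Markov process and a basis that resolves its spectrum up to the level $1/\delta$. Let $v_j$ be the output of reinforced regression with exact projections, and let $\Vlo$ and $\Vup$ be the lower and upper price bounds computed from it. Theorem~\ref{thm:main} gives
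\[
 \max_j\|v_j-v_j^*\|+\bigl(\Vup-\Vlo\bigr)\le 16\,D\sqrt{\delta},
\]
where $D$ measures a one-sided smoothness of the payoffs. Convex kinks are allowed, and the payoffs may change abruptly from one date to the next. For bounded payoffs as in Example~\ref{ex:bounded}, $D$ is independent of the time horizon as well. For the Bermudan max-call with polynomials of degree $k$ in the log-prices, the error is $O(k^{-1/2})$ uniformly in $J$. The standard regression price with the same basis tends to infinity with $J$.

The gain does not survive a truncation of the recursion. By Theorem~\ref{thm:depth}, the above bound fails for both hierarchical algorithms whenever $I=o(J)$. Even when one fixed continuous-time problem is discretized, the first algorithm fails for $I=o(J)$ and the second for $I=o(\log J)$. Hence the good performance of small depths reported in \cite{BBH} cannot persist, in general, as the grid is refined.

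The proof of the upper bound has two parts. First, the squared error of \emph{any} of these regression methods is at most a constant times $\delta\sum_j\|c_j-v_{j+1}\|^2/h_j$, where $c_j$ is the fitted continuation function and $h_j$ the time step. Second, if $v_{j+1}$ belongs to the basis, then regression is a projected gradient step for the Dirichlet energy, and each term of this sum is paid for by a decrease of the energy. After a suitable shift of the energy, the exercise decision cannot increase it, so the sum telescopes.

Several ingredients are known. For policy evaluation on reversible chains, \cite{Oll} identified temporal difference learning as a gradient descent in the Dirichlet norm. Energy estimates of this kind are classical for parabolic obstacle problems \cite{Bre}. We also use the argument of C\'ea's lemma \cite{Cea} and the forward--backward martingale method \cite{KV,LZ}. The closest error bounds known to us that are uniform in the time step are those of \cite{MZ,Mou}. They concern projected fixed points for policy evaluation and for the control of elliptic diffusions, and involve neither an obstacle nor an adaptive basis.

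\subsection*{Outline of the paper}
Section~\ref{sec:setting} states the assumptions and Section~\ref{sec:alg} recalls the algorithms. The uniform bound is proved in Section~\ref{sec:conv}, where reversibility is also relaxed. Section~\ref{sec:mc} adds the Monte Carlo error, and Section~\ref{sec:control} treats multiple stopping and gas storage. The lower bounds on the depth are proved in Section~\ref{sec:depth}. Section~\ref{sec:example} works out the max-call option.

\section{Setting}\label{sec:setting}

Let $\mu$ be a probability measure on a state space $\mathcal X$. The symbols $\|\cdot\|$, $\langle\cdot,\cdot\rangle$, $\Var$ and $\Cov$ refer to $L^2(\mu)$, and $\mu f$ is the mean of $f$. Let $(e^{-t\A})_{t\ge0}$ be a Markov semigroup that is reversible with respect to $\mu$, with Dirichlet form $\En(f)=\|\A^{1/2}f\|^2$. We assume that it has a spectral gap. The size of the gap enters none of the estimates.

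Fix time steps $h_0\ge h_1\ge\dots\ge h_{J-1}>0$ and put $T=\max(1,\sum_jh_j)$. Let $X_0,\dots,X_J$ be the Markov chain with $X_0\sim\mu$ and transition operators $P_j=e^{-h_j\A}$. Set $Q_j=1-P_j$ and
\begin{equation}\label{eq:form}
 \En_j(f)=\frac{\langle Q_jf,f\rangle}{h_j}=\frac{\E|f(X_{j+1})-f(X_j)|^2}{2h_j},
 \qquad \|r\|_{j,-}^2=\langle Q_j^{-1}r,r\rangle\quad(\mu r=0).
\end{equation}
By the spectral theorem, $0\le Q_j\le1$ and $\En_0\le\dots\le\En_{J-1}\le\En$.

Given discounted payoffs $g_0,\dots,g_J\in L^2(\mu)$, the value functions of the stopping problem are $v_J^*=g_J$ and $v_j^*=g_j\vee P_jv_{j+1}^*$. The price is $V^*=\mu v_0^*$.

\begin{assumption}\label{ass:basis}
The basis spans a finite-dimensional space $\Psi$ in the domain of $\En$ that contains the constants. For some $\delta>0$ and all $f$ in the domain of $\A$,
\[
 \min_{w\in\Psi}\En(f-w)\le\delta\|\A f\|^2 .
\]
\end{assumption}

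\begin{example}\label{ex:hermite}
If $\Psi$ contains the spectral subspace of $\A$ for $[0,\lambda)$, then one can take $\delta=1/\lambda$. For the Ornstein--Uhlenbeck operator $\A=-\Delta+x\cdot\nabla$ on $\R^d$, the polynomials of degree at most $k$ thus give $\delta=1/(k+1)$ for every $d$.
\end{example}

\begin{assumption}\label{ass:payoff}
There are $\Gamma\ge1$ and $W_0,\dots,W_{J-1}\in L^2(\mu)$ with
\[
 h_j^{-1}Q_jg_j\le\Gamma(W_j-g_j),\qquad j<J .
\]
\end{assumption}

The payoffs enter the bounds through the number
\[
 D=\Bigl(\En_{J-1}(g_J)+\Gamma\bigl(\|g_J\|+\|W_{J-1}\|\bigr)^2+2\Gamma^2\sum_{j<J}h_j\Var W_j\Bigr)^{1/2}
 +\sqrt\Gamma\sum_{j<J-1}\|W_j-W_{j+1}\| .
\]
Only the envelopes $W_j$ need to be regular in time.

\begin{example}\label{ex:bounded}
Suppose that $|g_l|\le1$ and $Q_jg_l\le\Gamma h_j$ for all $j,l$. The second condition holds if each $g_l$ is a maximum of finitely many functions $f$ with $\A f\le\Gamma$. Then $W_j=2$ is admissible. Since $\En_{J-1}(g_J)=h_{J-1}^{-1}\langle Q_{J-1}g_J,g_J+1\rangle\le2\Gamma$, we get $D^2\le11\Gamma$, whatever $J$ and $T$ are.
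\end{example}

An example with unbounded payoffs and a non-stationary model is given in Section~\ref{sec:example}.

\section{Reinforced regression for optimal stopping}\label{sec:alg}

Write $\Pi[V]$ for the orthogonal projection on a subspace $V$ of $L^2(\mu)$. Except in Section~\ref{sec:mc}, least squares fits are replaced by these exact projections, so that we study the approximation error. All algorithms set
\begin{equation}\label{eq:scheme}
 v_J=g_J,\qquad v_j=g_j\vee c_j\quad(j<J).
\end{equation}
\emph{Standard regression} \cite{TVR} takes $c_j=\Pi[\Psi]P_jv_{j+1}$. \emph{Reinforced regression} \cite{BSSZ} takes
\begin{equation}\label{eq:rr}
 c_j=\Pi[\Psi+\R v_{j+1}]\,P_jv_{j+1}.
\end{equation}
The hierarchical algorithms of \cite{BBH} compute levels $i=0,\dots,I$, each of the form \eqref{eq:scheme}. They use the spaces $V_j^{(0)}=\Psi$ and $V_j^{(i)}=\Psi+\R v_{j+1}^{(i-1)}$, and set
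\[
 c_j^{(i)}=\Pi[V_j^{(i)}]\,P_jv_{j+1}^{(i)}\quad\text{(algorithm A)},\qquad
 c_j^{(i)}=\Pi[V_j^{(i)}]\,P_jv_{j+1}^{(I)}\quad\text{(algorithm B)}.
\]
The output is level $I$. Depth $0$ is standard regression and depth $J$ is \eqref{eq:rr}.

Any sequence \eqref{eq:scheme} yields an exercise rule and a martingale,
\[
 \tau=\min\{j<J: g_j(X_j)\ge c_j(X_j)\}\wedge J,\qquad
 Z_j=\sum_{l<j}\bigl(v_{l+1}(X_{l+1})-P_lv_{l+1}(X_l)\bigr).
\]
By optional sampling they give the usual lower and upper bounds \cite{Rog,HK},
\[
 \Vlo\coloneqq\E\,g_\tau(X_\tau)\le V^*\le\E\max_j\bigl(g_j(X_j)-Z_j\bigr)\eqqcolon\Vup .
\]

\section{Convergence analysis}\label{sec:conv}

\subsection{An a posteriori bound}
For a sequence \eqref{eq:scheme}, define the residuals and their running sums by
\[
 r_j=P_jv_{j+1}-c_j,\qquad R_j=\sum_{l<j}r_l(X_l),\qquad R^*=\max_{j\le J}|R_j| .
\]
The first lemma holds for every Markov chain.

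\begin{lemma}\label{lem:gap}
We have $\mu v_0-\E R^*\le\Vlo\le\Vup\le\mu v_0+\E R^*$.
\end{lemma}

\begin{proof}
Summing the increments of $v_l(X_l)$ gives
\begin{equation}\label{eq:doob}
 v_j(X_j)=v_0(X_0)+Z_j+R_j-\sum_{l<j}(g_l-c_l)_+(X_l).
\end{equation}
As $g_j\le v_j$, we get $g_j(X_j)-Z_j\le v_0(X_0)+R^*$ for all $j$. At $j=\tau$ the last sum vanishes and the left side is $g_\tau(X_\tau)$. Take expectations.
\end{proof}

The next lemma shows that the residuals need only be small in the norms $\|\cdot\|_{j,-}$. Its second part is a time-dependent form of the Kipnis--Varadhan inequality.

\begin{lemma}\label{lem:kv}
Let $r_0,\dots,r_{J-1}\in L^2(\mu)$ be any functions with mean zero. Then
\[
 \|P_je-r_j\|^2\le\|e\|^2+\|r_j\|_{j,-}^2\quad\text{for all }e\in L^2(\mu),
 \qquad \E(R^*)^2\le25\sum_j\|r_j\|_{j,-}^2 .
\]
\end{lemma}

\begin{proof}
Put $u_j=(1-P_j^2)^{-1/2}r_j$. Since $1-P_j^2\ge Q_j$, we have $\|u_j\|\le\|r_j\|_{j,-}$. The map $(e,u)\mapsto P_je-(1-P_j^2)^{1/2}u$ has norm one, because its adjoint is an isometry. This proves the first claim.

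With $f_j=(1-P_j^2)^{-1}r_j$ we have
\[
 r_j(X_j)=\bigl[P_jf_j(X_{j+1})-P_j^2f_j(X_j)\bigr]+\bigl[f_j(X_j)-P_jf_j(X_{j+1})\bigr].
\]
The first bracket has mean zero given $X_0,\dots,X_j$. By reversibility, the second has mean zero given $X_{j+1},\dots,X_J$. Both have second moment at most $\|f_j\|^2-\|P_jf_j\|^2=\|u_j\|^2$. Let $\rho^2=\sum_j\|u_j\|^2$. By Doob's inequality, the largest absolute partial sum of the first brackets has $L^2$ norm at most $2\rho$. A partial sum of the second brackets is the full sum minus a backward martingale, which gives $\rho+2\rho$.
\end{proof}

\begin{lemma}\label{lem:cea}
Let Assumption~\ref{ass:basis} hold. If $v,c\in L^2(\mu)$ and $r=P_jv-c$ is orthogonal to $\Psi$, then
\[
 \|r\|_{j,-}^2\le\frac{\delta}{h_j}\|c-v\|^2-2\langle r,c\rangle .
\]
\end{lemma}

\begin{proof}
Both $r$ and $v-c$ have mean zero. Put $f=P_jQ_j^{-1}(v-c)$. Then $Q_j(f-c)=r$. Moreover $\|\A f\|\le\|c-v\|/h_j$, because $\lambda/(e^{h\lambda}-1)\le1/h$ for $\lambda,h>0$. Choose $w\in\Psi$ for $f$ as in Assumption~\ref{ass:basis}. Then
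\[
 \|r\|_{j,-}^2+\langle r,c\rangle=\langle r,f-w\rangle
 \le\|r\|_{j,-}\sqrt{h_j\En(f-w)}
 \le\frac12\|r\|_{j,-}^2+\frac{\delta}{2h_j}\|c-v\|^2 .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:post}
Let Assumption~\ref{ass:basis} hold, and let $c_j=\Pi[V_j]P_jv_{j+1}$ for arbitrary closed subspaces $V_j\supset\Psi$. Put
\[
 \Sigma=\sum_{j<J}\frac{\|c_j-v_{j+1}\|^2}{h_j}.
\]
Then $\max_j\|v_j-v_j^*\|\le\sqrt{\delta\Sigma}$ and $\Vup-\Vlo\le10\sqrt{\delta\Sigma}$.
\end{proposition}

\begin{proof}
Here $\langle r_j,c_j\rangle=0$, so Lemma~\ref{lem:cea} gives $\sum_j\|r_j\|_{j,-}^2\le\delta\Sigma$. The errors $e_j=v_j-v_j^*$ satisfy $e_J=0$ and $|e_j|\le|P_je_{j+1}-r_j|$. Both claims now follow from Lemmas~\ref{lem:gap} and~\ref{lem:kv}.
\end{proof}

\subsection{The effect of reinforcement}
Proposition~\ref{prop:post} applies to all algorithms of Section~\ref{sec:alg}. Reinforcement is what keeps $\Sigma$ bounded. To see this, consider the energy
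\[
 \Phi_j(f)=\En_j(f)+\Gamma\|f-W_j\|^2 .
\]

\begin{lemma}\label{lem:reg}
Let $c=\Pi[V]P_jv$, where $V$ contains $v$ and the constants. Then
\begin{align}
 \En_j(c)+\frac{\|c-v\|^2}{h_j}&\le\En_j(v),\label{eq:dir}\\
 \Phi_j(c)+\frac{\|c-v\|^2}{2h_j}&\le\Phi_j(v)+2\Gamma^2h_j\Var W_j.\label{eq:phi}
\end{align}
\end{lemma}

\begin{proof}
Since $v\in V$, the increment $\zeta=c-v$ equals $-\Pi[V]Q_jv$. Hence $\langle Q_jv,\zeta\rangle=-\|\zeta\|^2$, and
\[
 h_j\En_j(c)=h_j\En_j(v)-2\|\zeta\|^2+\langle Q_j\zeta,\zeta\rangle\le h_j\En_j(v)-\|\zeta\|^2 .
\]
This is \eqref{eq:dir}. With the constant $b=\mu W_j$ we have
\begin{equation}\label{eq:shift}
 \|c-W_j\|^2-\|v-W_j\|^2=\|c-b\|^2-\|v-b\|^2-2\langle\zeta,W_j-b\rangle .
\end{equation}
Here $\|c-b\|=\|\Pi[V]P_j(v-b)\|\le\|v-b\|$. Finally, $2\Gamma|\langle\zeta,W_j-b\rangle|\le\|\zeta\|^2/(2h_j)+2\Gamma^2h_j\Var W_j$.
\end{proof}

\begin{lemma}\label{lem:sort}
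Rearranging $f_1(x),\dots,f_n(x)$ in decreasing order at every $x$ increases neither $\sum_i\En_j(f_i)$ nor $\sum_i\Phi_j(f_i)$. Under Assumption~\ref{ass:payoff}, every $f\in L^2(\mu)$ satisfies
\[
 \Phi_j(g_j\wedge f)\ge\Phi_j(g_j),\qquad \Phi_j(g_j\vee f)\le\Phi_j(f).
\]
\end{lemma}

\begin{proof}
Sorting is $1$-Lipschitz for the Euclidean norm on $\R^n$, and it preserves $\sum_i(f_i-W_j)^2$. So the first claim follows from \eqref{eq:form}. By convexity of $\Phi_j$,
\[
 \Phi_j(g_j\wedge f)-\Phi_j(g_j)\ge2\bigl\langle h_j^{-1}Q_jg_j+\Gamma(g_j-W_j),\;g_j\wedge f-g_j\bigr\rangle\ge0,
\]
as both factors are nonpositive. The last claim follows from this and the first claim for the pair $(g_j,f)$.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:basis} and~\ref{ass:payoff}, reinforced regression \eqref{eq:rr} satisfies $\Sigma\le2D^2$. Consequently, for every number of dates,
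\[
 \max_j\|v_j-v_j^*\|\le D\sqrt{2\delta},\qquad \Vup-\Vlo\le10\,D\sqrt{2\delta}.
\]
The same holds if further functions are added to the basis at any date.
\end{theorem}

\begin{proof}
Set $W_J=W_{J-1}$, $\Phi_J=\Phi_{J-1}$ and
\[
 Y_j=\Phi_j(v_j)+\sum_{j\le l<J}\frac{\|c_l-v_{l+1}\|^2}{2h_l}+2\Gamma^2\sum_{l<j}h_l\Var W_l .
\]
Lemma~\ref{lem:sort} gives $\Phi_j(v_j)\le\Phi_j(c_j)$. With \eqref{eq:phi} we get $Y_j\le Y_{j+1}-\Phi_{j+1}(v_{j+1})+\Phi_j(v_{j+1})$. The monotonicity of the forms $\En_j$ and the triangle inequality show that $\Phi_j^{1/2}\le\Phi_{j+1}^{1/2}+\sqrt\Gamma\|W_j-W_{j+1}\|$. Therefore
\[
 Y_j^{1/2}\le Y_{j+1}^{1/2}+\sqrt\Gamma\,\|W_j-W_{j+1}\| .
\]
Summing over $j$ yields $\Sigma/2\le Y_0\le D^2$. Apply Proposition~\ref{prop:post}.
\end{proof}

\begin{remark}
The order $\sqrt\delta$ of the first bound is optimal. Let $\delta\le1/2$, and let $x_1,x_2$ be independent Bernoulli$(\delta)$ coordinates that are resampled at rates $1/\delta$ and $2/\delta$. Take $\Psi=\R$, $J=1$, $h_0=\delta$, $g_0=-1$ and $g_1=-(x_1+x_2)/2$. Examples~\ref{ex:hermite} and~\ref{ex:bounded} apply, with $\Gamma=2$. The output $v_0$ depends only on $x_1+x_2$, whereas $v_0^*(0,1)-v_0^*(1,0)=(e^{-1}-e^{-2})/2$. Both states have mass at least $\delta/2$, so $\|v_0-v_0^*\|$ is at least a constant times $\sqrt\delta$.
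\end{remark}

\subsection{Non-reversible dynamics}
Reversibility is needed only up to a change of measure. Suppose that $X_0\sim\mu$, but that $X$ has transition kernels $\widetilde P_j(x,dy)=\ell_j(x,y)P_j(x,dy)$ with
\begin{equation}\label{eq:chi}
 \int(\ell_j(x,y)-1)^2P_j(x,dy)\le\kappa^2h_j\qquad\text{for all }x\text{ and }j.
\end{equation}
For instance, add a drift $\sigma b(t,x)$ with $|b|\le b_0$ to a reversible diffusion with volatility $\sigma$. If $h_0\le1$, Girsanov's theorem gives \eqref{eq:chi} with $\kappa^2=e^{b_0^2}-1$. We replace $P_j$ by $\widetilde P_j$ in the stopping problem and in Section~\ref{sec:alg}. The regression measure remains $\mu$ at all dates, as in \cite{BRS}, and the assumptions still refer to $\A$.

\begin{proposition}\label{prop:drift}
Under \eqref{eq:chi} and Assumptions~\ref{ass:basis} and~\ref{ass:payoff}, reinforced regression satisfies $\Vup-\Vlo\le CD\sqrt{\delta+h_0}$, where $C$ depends only on $\kappa$ and $T$.
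\end{proposition}

\begin{proof}
Write $v=v_{j+1}$, $\zeta=c_j-v$ and $\beta_j=(\widetilde P_j-P_j)v$. The Cauchy--Schwarz inequality under $P_j(x,\cdot)$ gives
\[
 \|\beta_j\|^2\le\kappa^2h_j\bigl(\|v\|^2-\|P_jv\|^2\bigr)\le2\kappa^2h_j^2\En_j(v),
 \qquad\|\widetilde P_jf\|^2\le(1+\kappa^2h_j)\|f\|^2 .
\]
Now $\langle Q_jv,\zeta\rangle=-\|\zeta\|^2+\langle\beta_j,\zeta\rangle$, and so $h_j\En_j(c_j)\le h_j\En_j(v)-\frac34\|\zeta\|^2+4\|\beta_j\|^2$. In \eqref{eq:shift} we have
\[
 \|c_j-b\|^2-\|v-b\|^2\le\kappa^2h_j\|v-b\|^2\le2\kappa^2h_j\bigl(\|v-W_j\|^2+\Var W_j\bigr).
\]
Thus \eqref{eq:phi} becomes
\[
 \Phi_j(c_j)+\frac{\|\zeta\|^2}{4h_j}\le(1+8\kappa^2h_j)\Phi_j(v)+2(1+\kappa^2)\Gamma^2h_j\Var W_j .
\]
The iteration in the proof of Theorem~\ref{thm:main} now gives $\Sigma+\max_j\En_j(v_{j+1})\le CD^2$. Hence also $\sum_j\|\beta_j\|^2/h_j\le CD^2$.

Apply Lemma~\ref{lem:cea} to the residual $r_j=\widetilde P_jv-c_j=P_jv-(c_j-\beta_j)$. As $\langle r_j,c_j\rangle=0$ and $\|r_j\|\le\|r_j\|_{j,-}$, we obtain
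\[
 \|r_j\|_{j,-}^2\le\frac{2\delta}{h_j}\|\zeta-\beta_j\|^2+4\|\beta_j\|^2 .
\]
By Lemma~\ref{lem:kv}, the second moment of $R^*$ under the reversible law is at most $CD^2(\delta+h_0)$. The likelihood ratio of the whole path has second moment at most $e^{\kappa^2T}$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:gap} complete the proof.
\end{proof}

\section{Monte Carlo error}\label{sec:mc}

We return to the reversible chain and take payoffs as in Example~\ref{ex:bounded}. Let $\psi_1=1,\psi_2,\dots,\psi_K$ be an orthonormal basis of $\Psi$, and let $\Lambda$ be a constant with
\[
 4+\sup_x\sum_k\psi_k(x)^2\le\Lambda^2,\qquad\sum_k\En(\psi_k)\le\Lambda^2 .
\]
As in the analysis of \cite{BBH}, each date uses its own independent sample of $M$ pairs $(X_j^{(m)},X_{j+1}^{(m)})$. Since $v_{j+1}$ may be very close to $\Psi$, we add a ridge penalty centered at $v_{j+1}$. With $\phi=(\psi_1,\dots,\psi_K,v_{j+1})$, put
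\begin{equation}\label{eq:mc}
\begin{gathered}
 \widehat\theta=\argmin_{\theta\in\R^{K+1}}\;\frac1M\sum_{m=1}^M
 \Bigl|v_{j+1}(X_{j+1}^{(m)})-v_{j+1}(X_j^{(m)})-\theta\cdot\phi(X_j^{(m)})\Bigr|^2+\eps|\theta|^2,\\
 c_j=v_{j+1}+\widehat\theta\cdot\phi,\qquad v_j=(g_j\vee c_j)\wedge2 .
\end{gathered}
\end{equation}
The bounds $\Vlo$ and $\Vup$ are taken conditionally on the samples. In $\Vup$ we stop the martingale $Z$ at the first date $\nu$ with $c_\nu(X_\nu)>2$.

Lemma~\ref{lem:gap} remains true. Indeed, the truncation adds $\sum_{l<j}(c_l-2)_+(X_l)$ to the right side of \eqref{eq:doob}. This term is nonnegative, which preserves the lower bound. It vanishes for $j\le\nu$, and $g_j\le2=v_\nu(X_\nu)$ for $j>\nu$, which preserves the upper bound.

Fix $j$, write $v=v_{j+1}$, and let $\E_j$ be the expectation given the samples of all later dates. Put $\Delta=v(X_{j+1})-v(X_j)$ and $G=\mu(\phi\phi^\top)$. The population version of $\widehat\theta$ is $\theta=(G+\eps)^{-1}\E_j[\phi(X_j)\Delta]$. The next lemma shows that both the bias and the variance of $\widehat\theta$ are proportional to $h_j$.

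\begin{lemma}\label{lem:noise}
With $\omega=4\Lambda^2\eps^{-2}M^{-1/2}$ and $U_j=\Gamma\Lambda^2+\En_j(v)$,
\[
 |\E_j\widehat\theta-\theta|\le\omega h_jU_j,\qquad\E_j|\widehat\theta-\theta|^2\le\omega h_jU_j .
\]
\end{lemma}

\begin{proof}
Let $\widehat G$ be the empirical Gram matrix. The vector $(\widehat G+\eps)(\widehat\theta-\theta)$ is the centered sample mean of $\phi(X_j)(\Delta-\theta\cdot\phi(X_j))$. As $\theta$ minimizes the penalized population risk, $\E_j(\Delta-\theta\cdot\phi(X_j))^2\le\E_j\Delta^2=2h_j\En_j(v)$. Together with $|\phi|\le\Lambda$ this gives the second bound.

For $|s|\le\Lambda$, let $B(s)$ be the expectation of $(\widehat G+\eps)^{-1}$ when $\phi(X_j^{(1)})$ is replaced by $s$. The resolvent identity gives, in operator norm,
\[
 |B(s)-(G+\eps)^{-1}|\le\frac{2\Lambda^2}{\eps^2\sqrt M},\qquad
 |B(s)-B(s')|\le\frac{2\Lambda|s-s'|}{\eps^2M}.
\]
Hence $H(s)=(B(s)-(G+\eps)^{-1})s$ is $\omega$-Lipschitz. By symmetry in $m$ and then by reversibility,
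\[
 \E_j\widehat\theta-\theta=\E_j\bigl[H(\phi(X_j))\Delta\bigr]
 =-\tfrac12\E_j\bigl[\bigl(H(\phi(X_{j+1}))-H(\phi(X_j))\bigr)\Delta\bigr].
\]
The norm of the right side is at most $\frac\omega2\E_j|\phi(X_{j+1})-\phi(X_j)|^2\le\omega h_jU_j$.
\end{proof}

\begin{theorem}\label{thm:mc}
There are absolute constants $C_0,C$ with the following property. In the setting of this section, let Assumption~\ref{ass:basis} hold, let $0<\eta\le1$, and choose $\eps=\eta^4/(\Gamma T)$ and $M\ge C_0\Lambda^{12}\eps^{-6}$. Then, for every $J$, the scheme \eqref{eq:mc} satisfies
\[
 \E|\mu v_0-V^*|+\E\bigl[\Vup-\Vlo\bigr]\le C\bigl(\sqrt{\Gamma\delta}+\eta\bigr).
\]
\end{theorem}

\begin{proof}
Below, $C$ denotes absolute constants. Note that $\omega\Lambda^4\le4\eps/\sqrt{C_0}$.

\emph{The population step.} Put $\bar c=v+\theta\cdot\phi$, $\bar r=P_jv-\bar c$ and $N_j^2=\|\theta\cdot\phi\|^2+\eps|\theta|^2$. The normal equations read $\langle\bar r,\phi\rangle=\eps\theta$. Since $-Q_jv=\bar r+\theta\cdot\phi$ and $|v|\le2$, they imply
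\begin{equation}\label{eq:N}
 -\langle Q_jv,\theta\cdot\phi\rangle=N_j^2,\qquad N_j\le2,\qquad h_j\En_j(v)\le3N_j .
\end{equation}
The coefficient vectors of $\bar c$ and $\bar c-2$ differ from $\theta$ by vectors of length $1$ and $\sqrt5$. Therefore
\begin{equation}\label{eq:defect}
 \langle\bar r,\bar c\rangle\ge-\sqrt\eps\,N_j,\qquad\langle\bar r,\bar c-2\rangle\ge-\sqrt{5\eps}\,N_j .
\end{equation}
As in Lemma~\ref{lem:reg}, $\En_j(\bar c)\le\En_j(v)-N_j^2/h_j$. Also $\|\bar c-2\|^2\le\|P_j(v-2)\|^2-2\langle\bar r,\bar c-2\rangle$. With $W_j=2$ we obtain
\[
 \Phi_j(\bar c)\le\Phi_j(v)-\frac{N_j^2}{2h_j}+10\Gamma^2\eps h_j .
\]

\emph{The energy estimate.} Let $\xi_j=c_j-\bar c=(\widehat\theta-\theta)\cdot\phi$. For every vector $z$ we have $\En_j(z\cdot\phi)+\Gamma\|z\cdot\phi\|^2\le2U_j|z|^2$. Moreover $\Phi_j(\bar c)\le\En_j(v)+25\Gamma\le CU_j$. Expanding the quadratic function $\Phi_j$ and using Lemma~\ref{lem:noise} and \eqref{eq:N}, we find
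\[
 \E_j\Phi_j(c_j)-\Phi_j(\bar c)\le C\omega h_jU_j^2\le C\omega\bigl(\Gamma^2\Lambda^4h_j+N_j^2/h_j\bigr).
\]
Truncation at $2$ does not increase $\Phi_j$, so $\Phi_j(v_j)\le\Phi_j(c_j)$ by Lemma~\ref{lem:sort}. For large $C_0$ it follows that
\[
 \E_j\Phi_j(v_j)\le\Phi_j(v_{j+1})-\frac{N_j^2}{4h_j}+C\Gamma^2\eps h_j .
\]
Sum over $j$, using $\Phi_j\le\Phi_{j+1}$, $\Phi_{J-1}(g_J)\le11\Gamma$ and $\Gamma\eps T\le1$. This gives
\begin{equation}\label{eq:sumN}
 \sum_j\E N_j^2/h_j\le C\Gamma,\qquad\text{and hence}\qquad\sum_j\E N_j\le C\sqrt{\Gamma T}.
\end{equation}

\emph{The residuals.} Put $b_j=\Pi[\Psi]\bar r$, so that $\|b_j\|\le\eps|\theta|\le\sqrt\eps N_j$. We split
\[
 r_j=(\bar r-b_j)+(b_j-\E_j\xi_j)-(\xi_j-\E_j\xi_j)
\]
and bound the contribution of each part to $\E R^*$.

The first part equals $P_jv-(\bar c+b_j)$ and is orthogonal to $\Psi$. By \eqref{eq:defect} and $\|\bar c\|\le4$, its inner product with $\bar c+b_j$ is at least $-5\sqrt\eps N_j$. Lemma~\ref{lem:cea} gives
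\[
 \|\bar r-b_j\|_{j,-}^2\le4\delta N_j^2/h_j+10\sqrt\eps\,N_j .
\]
Apply Lemma~\ref{lem:kv} conditionally on all samples. By \eqref{eq:sumN}, the contribution is at most $C(\sqrt{\Gamma\delta}+\eta)$.

Next, $\sum_j\E\|b_j\|\le C\eta^2$. Lemma~\ref{lem:noise}, \eqref{eq:N} and \eqref{eq:sumN} give
\[
 \sum_j\E\bigl[\|\E_j\xi_j\|+\|\xi_j\|^2\bigr]\le2\Lambda^2\omega\sum_jh_j\E U_j\le C\omega\Lambda^4\Gamma T\le C\eta^4 .
\]
So the second part contributes at most $C\eta^2$. Given the test path $X$, the terms $(\xi_j-\E_j\xi_j)(X_j)$ are martingale differences in reverse order of $j$. By Doob's inequality they contribute at most $3(\sum_j\E\|\xi_j\|^2)^{1/2}\le C\eta^2$. Lemma~\ref{lem:gap} completes the proof.
\end{proof}

We have not tried to optimize the exponents in the sample size.

\section{Reinforced regression for optimal control}\label{sec:control}

We turn to the other two model problems of \cite{BBH}. Let $g_j\ge0$, and let $y\in\{0,\dots,L\}$ be the number of remaining rights or the fill level of a storage. The value functions satisfy
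\[
 v_j^*(y)=\max_{a\in\mathcal K,\ 0\le y-a\le L}\bigl(a\,g_j+P_jv_{j+1}^*(y-a)\bigr),
\]
with zero continuation value at $j=J$. Here $\mathcal K=\{0,1\}$ for multiple stopping, and $\mathcal K=\{-1,0,1\}$ for a gas storage with unit price $g_j$.

As in \cite{MH}, we work with the marginal values $m_j^*(y)=v_j^*(y)-v_j^*(y-1)$, $1\le y\le L$. The increments of a sup-convolution of two concave sequences are obtained by merging their increments. By induction, $v_j^*$ is therefore concave in $y$, and
\[
 m_J^*=(g_J,0,\dots,0),\qquad m_j^*=F_j(P_jm_{j+1}^*).
\]
The map $F_j$ acts pointwise in $x$. For multiple stopping, it sorts $g_j,d(1),\dots,d(L)$ in decreasing order and deletes the last entry. For storage, it sorts $g_j,g_j,d(1),\dots,d(L)$ and deletes the first and the last entry. The reinforced scheme is
\begin{equation}\label{eq:sorted}
 m_J=m_J^*,\qquad d_j(y)=\Pi[V_j]P_jm_{j+1}(y),\qquad m_j=F_j(d_j),
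\end{equation}
with $V_j=\Psi+\operatorname{span}\{m_{j+1}(1),\dots,m_{j+1}(L)\}$. Its Bellman step agrees with that of \cite{BBH} wherever the fitted continuation value is concave in $y$. Elsewhere it first restores concavity by sorting. Enforcing concavity and improving estimates by rearrangement are both familiar ideas \cite{PRT,CFG}.

\begin{theorem}\label{thm:control}
Let Assumption~\ref{ass:basis} hold, and for multiple stopping also Assumption~\ref{ass:payoff}. Then \eqref{eq:sorted} satisfies, for all $j$,
\[
 \frac1L\sum_{y=1}^L\|m_j(y)-m_j^*(y)\|^2\le
 \begin{cases}
 2\delta D^2&\text{for multiple stopping},\\[2pt]
 \dfrac{2\delta}{L}\displaystyle\sum_{l=0}^J\En(g_l)&\text{for storage}.
 \end{cases}
\]
\end{theorem}

\begin{proof}
The map $F_j$ is $1$-Lipschitz in $d$ for the Euclidean norm. Apply Lemmas~\ref{lem:kv} and~\ref{lem:cea} to each component, as in Proposition~\ref{prop:post}. This bounds the left side by $\delta\bar\Sigma$, where
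\[
 \bar\Sigma=\frac1L\sum_{l<J}\sum_y\frac{\|d_l(y)-m_{l+1}(y)\|^2}{h_l}.
\]
For multiple stopping the deleted entry is $g_l\wedge\min_yd_l(y)$. Hence Lemma~\ref{lem:sort} gives
\[
 \sum_y\Phi_l(m_l(y))\le\sum_y\Phi_l(d_l(y))+\Phi_l(g_l)-\Phi_l\bigl(g_l\wedge\min_yd_l(y)\bigr)\le\sum_y\Phi_l(d_l(y)).
\]
The proof of Theorem~\ref{thm:main}, with $\Phi_l$ averaged over $y$, now yields $\bar\Sigma\le2D^2$. For storage, Lemma~\ref{lem:sort} gives $\sum_y\En_l(m_l(y))\le\sum_y\En_l(d_l(y))+2\En(g_l)$. Summing \eqref{eq:dir} over $y$ and $l$ then yields $L\bar\Sigma\le2\sum_l\En(g_l)$.
\end{proof}

The error per exercise right is thus bounded independently of both $J$ and $L$. For a storage with $\En(g_l)$ bounded, it depends on them only through $J/L$, the horizon divided by the time needed to fill the storage. The corresponding factor in \cite{BBH} is of order $(L+1)^J$.

\section{Depth of the hierarchy}\label{sec:depth}

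Fix $\lambda\ge24$. On $\mathcal X=[0,1]$, let $\mu$ be the mixture of the uniform laws on $[0,1/\lambda]$ and on $[0,1]$ with weights $1-\lambda^{-2}$ and $\lambda^{-2}$. Let $\A f=\lambda(f-\mu f)$, so that the state is redrawn at rate $\lambda$. With $h_j=h=1/J$ and $\vartheta=e^{-\lambda h}$, the transition operator is $Pf=\vartheta f+(1-\vartheta)\mu f$. Let $\Psi$ consist of the constants, and let
\[
 g_j(x)=\chi_jx-jh,\qquad\chi_j\in\{0,1\}.
\]
For $\chi\equiv1$ this is the problem of accepting an offer $x$ when waiting has unit cost.

The assumptions hold with $\delta=1/\lambda$, $\Gamma=1$ and $W_j(x)=(\lambda+1)x$. Since $\|x\|^2\le\frac23\lambda^{-2}$, we have $D\le3$. The bounds of Theorem~\ref{thm:main} are therefore arbitrarily small for large $\lambda$. In fact reinforced regression is exact here, because $Pv\in\Psi+\R v$.

We let $J\to\infty$, with a depth $I=I(J)\ge0$, in one of three cases:
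\begin{itemize}
\item[(a)] algorithm A, $I=o(J)$ and $\chi\equiv1$;
\item[(b)] algorithm B, $I=o(\log J)$ and $\chi\equiv1$;
\item[(c)] either algorithm, $I=o(J)$, and $\chi_j=1$ exactly when $I+1$ divides $j$.
\end{itemize}
Remove the waiting cost by setting $u_j^{(i)}=v_j^{(i)}+jh$ and $s_j^{(i)}=c_j^{(i)}+jh$. The regression target becomes $t_j^{(i)}=Pu_{j+1}^{(i)}-h$ for A and $t_j^{(i)}=Pu_{j+1}^{(I)}-h$ for B. With $f=u_{j+1}^{(i-1)}$,
\begin{equation}\label{eq:fit}
 s_j^{(i)}=\mu t_j^{(i)}+\alpha_j^{(i)}(f-\mu f),\qquad
 \alpha_j^{(i)}=\frac{\Cov(t_j^{(i)},f)}{\Var f},\qquad
 u_j^{(i)}=(\chi_jx)\vee s_j^{(i)} .
\end{equation}
Here $\alpha_j^{(i)}=0$ if $i=0$ or $f$ is constant. Put $a_j^{(i)}=u_j^{(i)}-s_j^{(i)}\ge0$.

\begin{lemma}\label{lem:basic}
All the functions $u$, $s$ and $t$ are nondecreasing and convex, and they lie within distance $2$ of the constant $1$ in $L^2(\mu)$. All coefficients $\alpha$ are nonnegative. On each level of A, and on the top level of B,
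\[
 \mu u_j=\mu u_{j+1}-h+\mu a_j,\qquad\sum_j\mu a_j\le4,\qquad\sum_j\|t_{j-1}-t_j\|^2\le C(\lambda).
\]
\end{lemma}

\begin{proof}
Nondecreasing functions have nonnegative covariance. The claims on shape and sign follow by backward induction. The regression space contains the constants and $\chi_jx\le1$, so on every level
\[
 \|u_j-1\|^2+\|a_j\|^2+\|s_j-t_j\|^2\le\|s_j-1\|^2+\|s_j-t_j\|^2=\|t_j-1\|^2 .
\]
Also $\|Pu-h-1\|\le\|u-1\|+h$ and $\|u_J-1\|\le1$. This proves the bound $2$.

On the levels named in the statement, $t_j=Pu_{j+1}-h$. This gives the identity for the means, and $\sum_j\mu a_j=\mu u_0-\mu u_J+1\le4$. Summing the last display gives $\sum_j\|u_j-t_j\|^2\le10$. Finally, $\|t_{j-1}-u_j\|\le(2\lambda+1)h$.
\end{proof}

The next lemma shows that the hierarchy drifts up to the largest possible offer, however rare that offer is.

\begin{lemma}\label{lem:drift}
In each of the cases (a)--(c), $\liminf_{J\to\infty}\min_{j\le3J/4}\mu u_j^{(I)}\ge1$.
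\end{lemma}

\begin{proof}
Fix $0<\eps<1/4$ and put $n_\eps=\mu(x-1+\eps)_+>0$. Call $j$ \emph{good} if $\mu u_j^{(I)}\ge1-2\eps$. By Lemma~\ref{lem:basic}, $\mu u_j^{(I)}\ge\mu u_l^{(I)}-(l-j)h$ for $l\ge j$. So it suffices to show that every $j\le3J/4$ is followed by a good date within $o(J)$ steps.

\emph{Case (c).} By induction on $i$, the function $u_l^{(i)}$ is constant if $l+i<J$ and $\chi_l=\dots=\chi_{l+i}=0$. So if $I+1$ divides $j$ and $j+I<J$, then $s_j^{(I)}$ is constant. If such a date is not good, then $\mu a_j^{(I)}\ge n_\eps$. This happens at most $4/n_\eps$ times, which proves the claim.

In the other two cases we show that all but $o(J)$ dates are good. For $j+I<J$ and $0\le i\le I$, write $f_i,s_i,t_i,a_i,\alpha_i$ for $u,s,t,a,\alpha$ at level $i$ and date $j+I-i$. Thus $f_{i-1}$ is the function that reinforces $s_i$, and $f_I=u_j^{(I)}$.

\emph{Case (a).} The sum of $\sum_i\mu a_i$ over all $j$ is at most $4(I+1)=o(J)$. After discarding $o(J)$ dates we may assume that $\sum_i\mu a_i=o(1)$, uniformly in $j$. By \eqref{eq:fit} there are constants $b_i$ with
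\[
 s_i=b_i+\alpha_iq_{i-1},\qquad f_i=b_i+q_i,\qquad\text{where }q_{-1}=0,\quad q_i=\alpha_iq_{i-1}+a_i\ge0 .
\]
Let $S=[0,1-\eps]$ and $\Theta_i=\mu(q_i1_S)/\mu q_i$, with $0/0=0$. If $b_i\ge1-\eps$, then $a_i$ vanishes on $S$. Otherwise $q_i\ge(x-1+\eps)_+$, so that $\mu q_i\ge n_\eps$. In both cases $\Theta_i\le\Theta_{i-1}+\mu a_i/n_\eps$. Hence $\Theta_I=o(1)$.

The identity $(\mu(S)-\Theta_I)\,\mu q_I=-\Cov(f_I,1_S)$ and the bound $\Var f_I\le4$ show that $\mu q_I$ is bounded. Therefore
\[
 \mu\bigl((x-b_I)_+1_S\bigr)\le\mu(q_I1_S)=o(1).
\]
For large $J$ this forces $b_I\ge1-2\eps$, so $j$ is good.

\emph{Case (b).} Here $c,C>0$ depend only on $\lambda$ and $\eps$. Put $\Delta=\max_i\|t_i-t_0\|$. By Lemma~\ref{lem:basic}, the sum of $\Delta^2$ over all $j$ is at most $CI^2$. After discarding $o(J)$ dates we may assume that
\begin{equation}\label{eq:small}
 \Delta\le J^{-1/3},\qquad\mu a_I\le J^{-1/3}.
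\end{equation}
Suppose that $j$ is not good and $J$ is large. We show that $\mu a_i$ decays at most geometrically in $i$, which contradicts \eqref{eq:small}.

Put $p=\mu t_0$. Then $p\ge\mu x-h\ge1/(4\lambda)$, and $\mu t_i+h\le1-\eps$ for all $i$. We first claim that
\begin{equation}\label{eq:alpha}
 f_{i-1}(p)=p\quad\Longrightarrow\quad\Var f_{i-1}\ge c\quad\text{and}\quad c\le\alpha_i\le C .
\end{equation}
Indeed, $t_i$ equals $\vartheta u$ plus a constant, where $u\ge x$ is nondecreasing and $\mu u\le1-\eps$. By Markov's inequality, $\mu(u\le1-\eps/2)\ge\eps/2$. Also $f_{i-1}\le1-\eps$ on $[0,p]$. So $u$ and $f_{i-1}$ are both at most $1-\eps/2$ on an initial interval of measure at least $c$. Both are at least $1-\eps/4$ on $[1-\eps/4,1]$. In the formula
\[
 \Cov(u,f)=\tfrac12\iint(u(x)-u(x'))(f(x)-f(x'))\,\mu(dx)\mu(dx')
\]
the integrand is nonnegative for nondecreasing $u$ and $f$. Thus $\Cov(u,f_{i-1})\ge c$, and likewise $\Var f_{i-1}\ge c$. Both quantities are at most $4$, and \eqref{eq:alpha} follows.

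We have $f_0=x\vee p$ and $\mu a_0\ge n_\eps$. We prove by induction on $i\ge1$ that, for small constants $\ell,\gamma>0$,
\begin{equation}\label{eq:ind}
 a_i\ge\gamma\,\mu a_{i-1}>0\quad\text{on }[p-\ell,p].
\end{equation}
The density of $\mu$ is at least $\lambda^{-2}$. So as long as \eqref{eq:ind} holds, $\mu a_i\ge n_\eps(\gamma\ell\lambda^{-2})^I=J^{-o(1)}$. In particular, $\Delta$ is negligible compared with $\mu a_i$.

For $i=1$ and $x\in[p-\ell,p]$, \eqref{eq:fit} gives $x-s_1(x)\ge\alpha_1\mu a_0-\ell-\Delta$. By \eqref{eq:alpha}, this proves \eqref{eq:ind} if $\ell$ and $\gamma$ are small.

Let $i\ge2$. By the induction hypothesis, $f_{i-1}(x)=x$ on $[p-\ell,p]$. So \eqref{eq:alpha} applies, and on this interval
\begin{equation}\label{eq:violation}
 x-s_i(x)\ge\alpha_i\,\mu a_{i-1}-(1-\alpha_i)(p-x)-C\Delta .
\end{equation}
The function $s_{i-1}-t_{i-1}$ is orthogonal to the constants and to $s_{i-1}$. Therefore
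\[
 (1-\alpha_i)\Var f_{i-1}=\Cov(f_{i-1}-t_i,f_{i-1})
 \le\langle a_{i-1},\,s_{i-1}-t_{i-1}+f_{i-1}-\mu f_{i-1}\rangle+4\Delta .
\]
Where $a_{i-1}>0$ we have $s_{i-1}<f_{i-1}\le1$. Moreover $t_{i-1}\ge-h$ and $\mu f_{i-1}\ge0$. Hence $1-\alpha_i\le C(\mu a_{i-1}+\Delta)$. The right side of \eqref{eq:violation} is thus at least $(c-C\ell)\mu a_{i-1}-C\Delta$, which proves \eqref{eq:ind} for small $\ell$ and $\gamma$. We conclude that $\mu a_I\ge J^{-o(1)}$, contrary to \eqref{eq:small}.
\end{proof}

\begin{theorem}\label{thm:depth}
For every $\lambda\ge24$, and in each of the cases (a)--(c), the output of the hierarchy satisfies
\[
 \liminf_{J\to\infty}\bigl(\mu v_0^{(I)}-V^*\bigr)\ge\frac78,\qquad
 \liminf_{J\to\infty}\bigl(V^*-\Vlo\bigr)\ge\frac13 .
\]
In particular, at depth $o(J)$ neither algorithm has an error bound in terms of $D$ and $\delta$ alone that tends to zero with $\delta$. This includes standard regression.
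\end{theorem}

\begin{proof}
The expected number of draws from $\mu$ is at most $1+\lambda$. So $\max_jX_j$ exceeds $1/\lambda$ with probability at most $2/\lambda$, and $0\le V^*\le\E\max_jX_j\le3/\lambda$. The first claim follows from Lemma~\ref{lem:drift}.

For the second, drop the superscript $I$ and put
\[
 \Xi(f)=\min_{b\ge1}\|f-b\|^2=\Var f+(1-\mu f)_+^2 .
\]
Neither projection nor exercise increases the distance to a constant $b\ge1$. With Lemma~\ref{lem:drift} we get, uniformly in $j+1\le3J/4$,
\[
 \Xi(u_j)\le\Xi(s_j)\le\vartheta^2\Var u_{j+1}+(1-\mu u_{j+1}+h)_+^2\le\vartheta^2\,\Xi(u_{j+1})+o(h).
\]
Hence $\Xi(s_j)\le4e^{-\lambda/2}+o(1)$ for $j\le J/2$. By convexity, $s_j(0)\ge2s_j(x/2)-s_j(x)$. Averaging over $x\in[0,1/\lambda]$ gives $s_j(0)\ge1-6\,\Xi(s_j)^{1/2}$.

So for large $J$ we have $s_j\ge1/2$ everywhere, for all $j\le J/2$. The rule then waits beyond date $J/2$ unless $\max_jX_j>1/\lambda$. Therefore $\Vlo\le3/\lambda-\frac12(1-2/\lambda)\le-1/3$.
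\end{proof}

\section{An example and conclusions}\label{sec:example}

\subsection{Bermudan max-call option}
Let $B$ be a standard Brownian motion in $\R^d$. Consider assets $S^i_t=s_0\exp((r-q-\sigma^2/2)t+\sigma B_t^i)$ with $s_0,\sigma>0$ and dividend yield $q\ge0$. The option has strike $\mathsf K\ge0$ and pays $(\max_iS^i_t-\mathsf K)_+$. It can be exercised at the dates $t_j=(j+1)/(J+1)$, $0\le j\le J$.

The standardized state $X_j=B_{t_j}/\sqrt{t_j}$ is a stationary Ornstein--Uhlenbeck chain with decreasing steps $h_j=\frac12\log(t_{j+1}/t_j)$. Let $\Psi$ be the polynomials of degree at most $k$ in $X_j$, or equivalently in the log-prices. Regression thus takes place under the true marginal laws. The reinforcing function $v_{j+1}$ is evaluated at the current standardized state, whereas \cite{BSSZ,BBH} evaluate it at the current prices.

\begin{corollary}\label{cor:maxcall}
For all $J$, $d$ and $k$, reinforced regression satisfies
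\[
 \max_j\|v_j-v_j^*\|+\bigl(\Vup-\Vlo\bigr)\le\frac{C_\sigma\,s_0\,e^{(1+\sigma)\sqrt{2\log d}}}{\sqrt{k+1}},
\]
where $C_\sigma$ depends only on $\sigma$. For standard regression with any fixed $d$ and $k$, the price estimate $\mu v_0$ tends to infinity as $J\to\infty$.
\end{corollary}

\begin{proof}
Put $z=(\max_ix_i)_+$ and $Y=ze^{\sigma z}$. The discounted payoff $g_j$ is convex in $x$, so $P_jg_j(x)\ge g_j(e^{-h_j}x)$ by Jensen's inequality. It follows that
\[
 h_j^{-1}Q_jg_j\le s_0\sigma\sqrt{t_j}\,Y,\qquad g_j\le s_0e^{\sigma\sqrt{t_j}z}\le s_0\bigl(1+\sigma\sqrt{t_j}\,Y\bigr).
\]
So Assumption~\ref{ass:payoff} holds with $\Gamma=1$ and $W_j=s_0(1+2\sigma\sqrt{t_j}\,Y)$. We have $\sum_jh_jt_j\le1/2$, $\sum_j\|W_j-W_{j+1}\|\le2s_0\sigma\|Y\|$ and $|\nabla g_J|\le s_0\sigma e^{\sigma z}$. Hence $D\le C_\sigma s_0\|e^{(1+\sigma)z}\|$. The first claim follows from Theorem~\ref{thm:main}, Example~\ref{ex:hermite} and the union bound $\mu(z>\sqrt{2\log d}+s)\le e^{-s^2/2}$, $s\ge0$.

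For standard regression, $\mu v_j=\mu v_{j+1}+\mu(g_j-c_j)_+$ and $v_j\ge0$. Suppose that $\mu v_0\le b$ for infinitely many $J$. For these $J$, all $c_j$ lie in the compact set $\{w\in\Psi:\mu|w|\le2b\}$. The payoff grows exponentially in $x$, so no polynomial dominates it. By compactness, $\mu(g_j-c_j)_+\ge\eps(b)>0$ whenever $t_j\ge1/2$. Summing gives $b\ge\eps(b)J/2$, a contradiction.
\end{proof}

\subsection{Conclusions}
A fixed basis forgets at every date the part of the exercise premium that it cannot represent. The maximum with the payoff then adds this part again, and the price drifts upward. Keeping $v_{j+1}$ in the basis prevents this. The resulting accuracy depends on the basis and the payoffs, and not on the number of dates. A hierarchy of depth $o(J)$ only delays the drift.

Three questions remain open. We do not know whether a depth of order $\log J$ suffices for algorithm B on a fixed continuous-time problem. Theorem~\ref{thm:mc} does not cover unpenalized regression on a single set of trajectories. Finally, Section~\ref{sec:control} relies on the Bellman step being a Euclidean contraction of the marginal values, so general switching problems need a different argument.

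\end{document}
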